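\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\err}{\mathrm{err}_N}
\newcommand{\one}{\mathbf{1}}

\title{Approximate Nash Equilibria from Finite Space Mean-Field Type Games: Optimal Rates without Regularity of the Policies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mean-field type games (MFTGs) model competition between a few large coalitions. Shao, Shen and Lauri\`ere showed that an MFTG equilibrium is an $O(|S|\sqrt{|A|/N})$-Nash equilibrium for coalitions of $N$ agents, provided that the policies are Lipschitz and the discount factor $\gamma$ is small enough. We remove both conditions. Every MFTG equilibrium, even a discontinuous or history-dependent one, can be converted into an approximate equilibrium of the finite game with nearly the same payoffs. Mixed equilibria are covered too, given public randomization. The conversion requires knowledge of the model and a memory of past distributions. If average rewards are observed, or under an identifiability condition, the error is of order $\eta=\sqrt{(|S|+\log N)/N}$ when $\gamma(1+L_p)<1$, where $L_p$ is the Lipschitz constant of the transitions. It is of order $\eta\log(1/\eta)$ at this threshold and $\eta^{\log(1/\gamma)/\log(1+L_p)}$ above it. We prove matching lower bounds for all possible conversions, including the term $\log N$. Without observed rewards or identifiability, the error still tends to zero, but it can do so arbitrarily slowly. We also find the optimal rate, for every $\gamma$, when a Lipschitz equilibrium is used unchanged.
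\end{abstract}

\section{Introduction}

Games with many agents are commonly studied through a limit in which the population is replaced by its distribution. Mean field games~\cite{LL,HMC} do this for selfish agents. Mean-field type games (MFTGs)~\cite{Tem} do it for finitely many coalitions, each of which maximizes the average reward of its members. In either case the limit is useful only if its equilibria can be carried back to the finite population.

This transfer is delicate for MFTGs. A deviating coalition moves the distribution, so equilibrium policies react to the distribution, and they may react discontinuously. In a finite population, sampling noise can then set off a reaction that was meant for a deviation.

For discounted MFTGs with finite spaces, Shao, Shen and Lauri\`ere~\cite[Theorem~2.4]{SSL} proved that an equilibrium is an $\varepsilon$-Nash equilibrium of the finite game, with $\varepsilon=C\max_i|S^i|\sqrt{|A^i|/N_i}$. They assume that the transitions are $L_p$-Lipschitz, that the policies are $L_\pi$-Lipschitz, and that $\gamma(1+L_p+L_\pi)<1$. Their proof uses the Lipschitz bound for the deviating policy as well. For $\gamma=0.99$, the last condition reads $L_p+L_\pi<1/99$.

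Other quantitative results need regularity of the equilibrium or a special structure. Subramanian, Kumar and Mahajan~\cite[Theorem~4]{SKM} obtain the rate $N^{-1/2}$ over a finite horizon, assuming that the equilibrium costs are Lipschitz. Guan, Afshari and Tsiotras~\cite{GAT} obtain it for finite-horizon zero-sum games. Motte and Pham~\cite{MP} obtain a H\"older rate for a single coalition and any discount factor. The last two works rely on a value function that inherits regularity from the data, which equilibrium payoffs of general-sum games need not do. We know of no earlier transfer theorem that covers all equilibria of general-sum MFTGs.

\medskip\noindent{\bf Main contributions.}
All upper bounds below hold for every $\gamma<1$, and against centralized, history-dependent deviations.
\begin{enumerate}
\item For Lipschitz policies used unchanged, we remove the condition on $\gamma$ from~\cite[Theorem~2.4]{SSL}. In the range of that theorem, we replace $|S|\sqrt{|A|}$ by $\sqrt{|S|}$ (Theorem~\ref{thm:lip}).
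\item Our main result, Theorem~\ref{thm:main}, removes all regularity assumptions on the policies. The coalitions evaluate their policies at a shared auxiliary state, called the guide. The resulting rate involves neither $L_\pi$ nor any other property of the equilibrium.
\item Both rates are optimal in $N$ and $|S|$, for all $\gamma\in(0,1)$, $L_p$ and $L_\pi$ (Theorem~\ref{thm:lower}). The second lower bound applies to every finite-population profile whose payoffs are within a fixed constant of the MFTG payoffs.
\item If rewards are neither observed nor identifiable from the transitions, convergence still holds but has no general rate (Theorems~\ref{thm:main} and~\ref{thm:slow}).
\end{enumerate}

Section~\ref{sec:model} sets up the two games and treats Lipschitz policies. Section~\ref{sec:guide} constructs and analyzes the guided policies. Section~\ref{sec:examples} gives the examples behind the lower bounds, and Section~\ref{sec:conclusion} discusses related ideas and limitations. Complete proofs are in the appendices.

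\section{Definition of the model}\label{sec:model}

We use the model of~\cite{SSL}, with larger classes of policies. Coalition $i\in[m]$ has a finite state space $S^i$ and a finite action space $A^i$, and is directed by a \textbf{central player}. We write $\|\cdot\|$ for the $\ell^1$ norm and equip $\bar S=\prod_i\Delta(S^i)$ with the distance $d(\mu,\mu')=\max_i\|\mu^i-\mu'^i\|$. The data are transition kernels $p^i(\cdot|x,a,\mu)\in\Delta(S^i)$, rewards $r^i(x,a,\mu)$, an initial distribution $\mu_0\in\bar S$ and a discount factor $\gamma\in[0,1)$.

\begin{assumption}\label{assm}
For all $i$, $x\in S^i$, $a\in A^i$ and $\mu,\mu'\in\bar S$:\\
{\bf (a)} $|r^i(x,a,\mu)|\le C_r$ and $|r^i(x,a,\mu)-r^i(x,a,\mu')|\le L_r\,d(\mu,\mu')$;\\
{\bf (b)} $\|p^i(\cdot|x,a,\mu)-p^i(\cdot|x,a,\mu')\|\le L_p\,d(\mu,\mu')$.
\end{assumption}

This is Assumption~1 of~\cite{SSL} without its part (c), which concerns the policies.

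\subsection{Finite-population $m$-coalition game}

Coalition $i$ has $N_i$ agents, and $N=\min_iN_i$. Its $n$-th agent has state $x^{in}_t$. The initial states are independent, with $x_0^{in}\sim\mu^i_0$. The empirical distributions are $\mu^{i,N}_t=N_i^{-1}\sum_n\delta_{x^{in}_t}$ and $\mu^N_t=(\mu^{i,N}_t)_i$.

In period $t$, the central players simultaneously select the actions $a^{in}_t$. The agents then move independently, with $x^{in}_{t+1}\sim p^i(\cdot|x^{in}_t,a^{in}_t,\mu^N_t)$. Under a profile $\psi$, the average reward and the payoff of coalition $i$ are
\[
R^i_t=\frac1{N_i}\sum_n r^i(x^{in}_t,a^{in}_t,\mu^N_t),\qquad J^{i,N}(\psi)=\EE\sum_{t\ge0}\gamma^tR^i_t .
\]

A profile is \textbf{admissible} if each player uses only the states so far, her own private randomization, and \textbf{public randomization}. The latter is a sequence of independent uniform variables, one revealed to everybody before each period. When we say that \textbf{rewards are observed}, the players may also use the past values $R^j_s$, $j\in[m]$. They never see the actions of other coalitions.

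We give a deviating player more information. Let $\cF_t$ be generated by everything that precedes the choices of period $t$, including all past actions and private draws. A \textbf{deviation} is any rule that selects the vector $(a^{in}_t)_n$ from $\cF_t$ and fresh private randomization. The \textbf{exploitability} of $\psi$ for player $i$ is
\[
\cE^{i,N}(\psi)=\sup_{\text{deviations }\psi'}J^{i,N}(\psi';\psi^{-i})-J^{i,N}(\psi).
\]

\subsection{Mean-field type game}

A mean-field action of player $i$ is an element $\bar a$ of $\bar A^i=\Delta(A^i)^{S^i}$. It produces the next distribution and the reward
\[
F^i(\mu,\bar a)=\sum_{x,a}\mu^i(x)\bar a(a|x)p^i(\cdot|x,a,\mu),\qquad
\bar r^i(\mu,\bar a)=\sum_{x,a}\mu^i(x)\bar a(a|x)r^i(x,a,\mu).
\]
A \textbf{mean-field policy} $\sigma^i=(\sigma^i_t)_{t\ge0}$ is a sequence of Borel kernels from histories $h_t=(\mu_0,\dots,\mu_t)$ to $\bar A^i$. It is \textbf{pure} if these kernels are Dirac masses. Under a profile $\sigma$, the players independently draw $\bar a^i_t\sim\sigma^i_t(\cdot|h_t)$, and $\mu^i_{t+1}=F^i(\mu_t,\bar a^i_t)$. We set
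\[
J^i(\sigma)=\EE\sum_{t\ge0}\gamma^t\bar r^i(\mu_t,\bar a^i_t),\qquad
\cE^i(\sigma)=\sup_{\sigma'}J^i(\sigma';\sigma^{-i})-J^i(\sigma).
\]
The profile is a \textbf{Nash equilibrium} if $\cE^i(\sigma)=0$ for all $i$.

The policies of~\cite{SSL} form the class $\Pi^i$ of pure stationary policies $\pi^i:\bar S\to\bar A^i$. Let $\Pi=\prod_i\Pi^i$. Against such policies, player $i$ faces a deterministic discounted control problem. A stationary policy that is $\epsilon$-greedy for its value function is $\epsilon/(1-\gamma)$-optimal, and it becomes Borel if we make it constant off its countable trajectory. Hence an equilibrium within $\Pi$ is also an equilibrium in our sense.

\begin{definition}[Transfer error]
For a mean-field profile $\sigma$ and a finite-population profile $\psi$, let
\[
\err(\psi,\sigma)=\max_{i\in[m]}\max\big\{|J^{i,N}(\psi)-J^i(\sigma)|,\ \cE^{i,N}(\psi)-\cE^i(\sigma)\big\}.
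\]
\end{definition}

If $\sigma$ is an equilibrium and $\err(\psi,\sigma)\le\varepsilon$, then $\psi$ is an $\varepsilon$-Nash equilibrium whose payoffs are within $\varepsilon$ of those of $\sigma$. The definition also applies to approximate equilibria, such as those produced by a learning algorithm.

\subsection{Approximate Nash property for Lipschitz policies}

Our rates involve two noise levels,
\[
\delta_N=\max_i\sqrt{\frac{|S^i|}{N_i}}+\sqrt{\frac{2\log m}{N}},\qquad
\eta_N=\max_i\sqrt{\frac{|S^i|}{N_i}}+\sqrt{\frac{2\log(2mN)}{N}},
\]
and, for $L\ge1$, the function
\[
\omega_L(s)=\sum_{t\ge0}\gamma^t\min\{1,\ s(1+L+\dots+L^t)\}.
\]
This function is nondecreasing and at most $1/(1-\gamma)$, and $\omega_L(cs)\ge c\,\omega_L(s)$ for $c\in[0,1]$. For $0<s\le1/2$, up to constants depending on $\gamma$ and $L$,
\begin{equation}\label{eq:omega}
\omega_L(s)\asymp
\begin{cases}
s&\text{if }\gamma L<1,\\
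s\log(1/s)&\text{if }\gamma L=1,\\
s^{\log(1/\gamma)/\log L}&\text{if }\gamma L>1.
\end{cases}
\end{equation}
In the first case, $s\le\omega_L(s)\le s/((1-\gamma)(1-\gamma L))$. In the other two, $L>1$ and one splits the sum at $t=\log(1/s)/\log L$.

We call $\pi\in\Pi$ \textbf{$L_\pi$-Lipschitz} if $\|\pi^i(\cdot|x,\mu)-\pi^i(\cdot|x,\mu')\|\le L_\pi d(\mu,\mu')$ for all $i,x,\mu,\mu'$. A profile $\pi\in\Pi$ is used \textbf{unchanged} in the finite game when the agents independently draw $a^{in}_t\sim\pi^i(\cdot|x^{in}_t,\mu^N_t)$.

\begin{theorem}[Lipschitz policies]\label{thm:lip}
Under Assm.~\ref{assm}, for every $\gamma\in[0,1)$, an $L_\pi$-Lipschitz profile $\pi$ used unchanged satisfies
\[
\err(\pi,\pi)\le4\big(L_r+C_r(1+L_\pi)\big)\,\omega_{1+L_p+L_\pi}(\delta_N).
\]
\end{theorem}

For fixed $m$ and $\gamma(1+L_p+L_\pi)<1$, the bound is $O(\max_i\sqrt{|S^i|/N_i})$. If both games are restricted to $L_\pi$-Lipschitz policies, the same rate follows by applying the payoff estimate to each profile.

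\begin{proof}[Proof (sketch)]
As in~\cite{GAT}, we summarize the actions of the deviating coalition by their empirical frequencies. We feed these frequencies into the MFTG, where they define a deviation. The distance between the two systems is multiplied by at most $1+L_p+L_\pi$ in each period, and noise adds at most $\delta_N$ on average. See Appendix~\ref{app:lip}.
\end{proof}

\section{Guided policies for arbitrary equilibria}\label{sec:guide}

A discontinuous equilibrium used unchanged may have an exploitability that does not tend to zero (see Example~1). We therefore evaluate the policies at a \textbf{guide} $\hat\mu_t\in\bar S$. The guide is an exact trajectory of the MFTG, all players can compute it, and it tracks $\mu^N_t$ even when a coalition deviates.

\subsection{Hidden actions}

Two actions may lead to almost the same distribution and yet earn different rewards. To measure this, for $\nu\in F^i(\mu,\bar A^i)$ let
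\begin{equation}\label{eq:rho}
\rho^i(\mu,\nu)=\max\{\bar r^i(\mu,\bar a):F^i(\mu,\bar a)=\nu\}.
\end{equation}
Let $H(\mu)$ be the largest of the Lipschitz constants of the functions $\rho^i(\mu,\cdot)$, $i\in[m]$, and let $H=\sup_\mu H(\mu)$. We say that rewards are \textbf{identifiable} if $H<\infty$. This is a property of the game and does not involve the policies.

\begin{proposition}\label{prop:H}
Under Assm.~\ref{assm}, the function $\mu\mapsto H(\mu)$ is finite and Borel. Rewards are identifiable if, for each $i$, either $r^i$ does not depend on $a$ or $p^i$ does not depend on $\mu$.
\end{proposition}

The proof is in Appendix~\ref{app:main}.

\subsection{Guided policy algorithm}

Fix a mean-field profile $\sigma$. The \textbf{signal} of coalition $i$ in period $t$ is $Y^i_t=\mu^{i,N}_{t+1}$, or $Y^i_t=(\mu^{i,N}_{t+1},R^i_t)$ if rewards are observed. Let $Q^i(\cdot|\mu,\bar a)$ be its law when $\mu^N_t=\mu$ and the agents of coalition $i$ independently apply $\bar a$. For each $\mu$, these laws are carried by one finite set.

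The \textbf{guided profile} $\psi_N$ starts from $\hat\mu_0=\mu_0$, with every coalition \textbf{trusted}. Write $\hat h_t=(\hat\mu_0,\dots,\hat\mu_t)$. Period $t$ consists of the following steps, for each $i$. Steps 2--4 use only public information, so every player carries them out for every coalition.

\begin{enumerate}
\item {\bf Play.} Player $i$ privately draws $\bar a^i_t\sim\sigma^i_t(\cdot|\hat h_t)$. Her agents independently draw $a^{in}_t\sim\bar a^i_t(\cdot|x^{in}_t)$.

\item {\bf Resample.} After the transition, use the next public random variable to draw, independently across $i$, an action $\tilde a^i_t$ from the probability measure proportional to
\[
Q^i(Y^i_t|\mu^N_t,\bar a)\,\sigma^i_t(\mathrm d\bar a|\hat h_t).
\]
If this measure is zero, draw from $\sigma^i_t(\cdot|\hat h_t)$.

\item {\bf Test.} Call $\bar a\in\bar A^i$ \textbf{plausible} if $\|\mu^{i,N}_{t+1}-F^i(\mu^N_t,\bar a)\|\le\eta_N$. Coalition $i$ passes the test if $\tilde a^i_t$ is plausible. When rewards are observed, we also require $R^i_t\le\bar r^i(\mu^N_t,\tilde a^i_t)+C_r\eta_N$. A coalition that fails is never trusted again.

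\item {\bf Update.} If coalition $i$ is still trusted, set $\hat a^i_t=\tilde a^i_t$. Otherwise let $\hat a^i_t$ maximize $\bar r^i(\hat\mu_t,\cdot)$ over the plausible actions, or be a fixed action if there are none. Set $\hat\mu^i_{t+1}=F^i(\hat\mu_t,\hat a^i_t)$.
\end{enumerate}

In Step~4 and in~\eqref{eq:rho}, a continuous function is maximized over the compact sections of a closed set. Borel maximizers therefore exist~\cite[Proposition~7.33]{BS}, and we fix them.

If $\sigma$ is pure, then $\tilde a^i_t$ is simply the prescribed action, and no public randomization is needed. If $\sigma\in\Pi$, the players only need to store $\hat\mu_t$, $\mu_t^N$ and $m$ bits.

\subsection{Guided policy analysis}

\begin{theorem}[Approximate Nash equilibrium without regularity]\label{thm:main}
Let Assm.~\ref{assm} hold, let $\gamma\in[0,1)$, and let $\sigma$ be any mean-field policy profile.
\begin{enumerate}
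\item[\bf (i)] If rewards are identifiable, the guided profile that does not observe rewards satisfies
\[
\err(\psi_N,\sigma)\le\big(12C_r+2L_r+4(2+L_p)H\big)\,\omega_{1+L_p}(\eta_N).
\]
\item[\bf (ii)] If rewards are observed, then, whatever the value of $H$,
\[
\err(\psi_N,\sigma)\le(12C_r+2L_r)\,\omega_{1+L_p}(\eta_N).
\]
\item[\bf (iii)] Without either condition, one requirement can be added to the test so that the guided profile, which does not observe rewards, satisfies $\err(\psi_N,\sigma)\to0$ as $N\to\infty$.
\end{enumerate}
\end{theorem}

For instance, suppose that the transitions do not depend on $\mu$, as in the grid worlds of~\cite{SSL}. Then, for any $\gamma<1$, every MFTG equilibrium yields an $O(\sqrt{\log N/N})$-Nash equilibrium, with one constant for all equilibria of the game. Parts (i) and (ii) also help for Lipschitz policies. Their exponent of $N$ is strictly better than that of Theorem~\ref{thm:lip} whenever $L_\pi>0$ and $\gamma(1+L_p+L_\pi)>1$.

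\begin{proof}[Proof (sketch)]
For a coalition that follows the algorithm, the resampled action and the true action have the same joint law with the signal. So the resampled action has exactly the law prescribed by $\sigma$, and it rarely fails the test. The guide is therefore, up to a rare event, a play of the MFTG with at most one deviating player. Policies are never compared at two different states, so the tracking error grows only by the factor $1+L_p$. Step~4 credits a detected deviator with at least her true reward, up to this error. The conditions in (i) and (ii) bound what she gains while undetected. See Appendix~\ref{app:main}.
\end{proof}

\section{Examples and lower bounds}\label{sec:examples}

In this section, $\gamma\in(0,1)$ and every coalition has $N$ agents.

\paragraph{Example 1: An epidemic seeded by an imbalance.}
There are two coalitions, with two actions each. Fix $k\ge2$. Let $u$ and $u'$ be the uniform distributions on $[2k]$ and $[k]$.

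Coalition~1 has state space $\{o\}\cup[2k]\cup\{\mathsf S,\mathsf I\}$ and starts at $o$. From $o$, action $0$ leads to a site drawn from $u$, and action $1$ leads to a site drawn from $u'$. Actions have no effect elsewhere. Let
\[
\phi(\mu)=\tfrac12\|\mu^1-u\|,\qquad z(\mu)=\mu^1(\mathsf I),\qquad g(s)=\min\{1,L_ps\}.
\]
An agent at a site moves to $\mathsf I$ with probability $g(\phi(\mu))$, and otherwise to $\mathsf S$. An agent at $\mathsf S$ moves to $\mathsf I$ with probability $g(z(\mu))$, and otherwise stays. The state $\mathsf I$ is absorbing. When $L_p=0$ we use instead the \emph{static version}, in which the sites are absorbing and $z=\phi$.

Coalition~2 has state space $\{0,1,2,\mathsf{out}\}$ and starts at $0$. From $x\in\{0,1\}$, the action \emph{stay} leads to $x+1$ and the action \emph{leave} leads to $\mathsf{out}$. The states $2$ and $\mathsf{out}$ are absorbing. The rewards are
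\[
r^1=\mu^2(1)+\mu^2(2)z(\mu),\qquad r^2=-\one\{x=1,\ a=\text{leave}\}-\one\{x=2\}z(\mu).
\]

Let $\pi_*\in\Pi$ be the following profile. Coalition~1 plays action $0$. Coalition~2 stays, except that it leaves from state $1$ when $\phi(\mu)>0$. This is an MFTG equilibrium with payoffs $(\gamma,0)$, as checked in Appendix~\ref{app:lower}. If it is used unchanged, then $\PP(\phi(\mu^N_1)>0)\to1$, and so $\cE^{2,N}(\pi_*)\to\gamma$.

\begin{theorem}[Optimality of the rates]\label{thm:lower}
Fix $\gamma\in(0,1)$ and $L_p,L_\pi\ge0$. There are $c>0$ and $N_0$, depending only on these numbers, such that the following holds for all $k\ge2$ and $N\ge\max\{k,N_0\}$.
\begin{enumerate}
\item[\bf (i)] Example~1 satisfies Assm.~\ref{assm} with $C_r=L_r=1$, and $H\le1$. Even if rewards are observed, every admissible profile $\psi$ with $J^{1,N}(\psi)\ge J^1(\pi_*)-\gamma/4$ satisfies
\[
\max_i\cE^{i,N}(\psi)\ge c\,\omega_{1+L_p}(\eta_N).
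\]
\item[\bf (ii)] A variant of Example~1, independent of $N$ and with the same spaces and constants, has an $L_\pi$-Lipschitz equilibrium $\pi$ which, used unchanged, satisfies
\[
\cE^{2,N}(\pi)\ge c\,\omega_{1+L_p+L_\pi}(\delta_N).
\]
\end{enumerate}
\end{theorem}

Since $\omega_L$ is bounded, (i) shows that $\err(\psi,\pi_*)$ is at least a constant times $\omega_{1+L_p}(\eta_N)$ for every admissible $\psi$. Thus Theorem~\ref{thm:main}(i)--(ii) cannot be improved by any other construction. The logarithm arises because leaving from state $1$ is costly, so coalition~2 can afford only a polynomially small probability of false alarm. Such a test cannot detect a bias that is a small multiple of $\sqrt{\log N/N}$.

\paragraph{Example 2: Fading monitoring.}
There are three coalitions, with states and actions in $\{0,1\}$, and all agents start at $0$. Let $f:[0,1]\to[0,1]$ be strictly increasing and $1$-Lipschitz, with $f(0)=0$.

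Coalition~3 is a clock with zero rewards. Whatever its action, an agent at $0$ remains there with probability $1/4$, and the state $1$ is absorbing. An agent of coalition~1 at state $0$ who plays $a$ moves to the absorbing state $1$ with probability $af(\mu^3(0))$. The next state of an agent of coalition~2 is its action. The rewards are
\[
r^1=a-\gamma^{-2}\mu^2(1),\qquad r^2=-\gamma^{-2}\mu^2(1).
\]
Assm.~\ref{assm} holds with $L_p=1$ and $C_r=L_r=\gamma^{-2}$. In the profile $\pi_*\in\Pi$, coalitions~1 and~3 play $0$, and coalition~2 plays $1$ exactly when $\mu^1(1)>0$.

\begin{theorem}[No rate in general]\label{thm:slow}
In Example~2, $\pi_*$ is an MFTG equilibrium. For every positive sequence $\epsilon_N\to0$, the function $f$ can be chosen so that, for all large $N$, every admissible profile $\psi$ that does not observe rewards satisfies $\err(\psi,\pi_*)\ge\epsilon_N$.
\end{theorem}

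So no rate can be added to Theorem~\ref{thm:main}(iii). Both theorems are proved in Appendix~\ref{app:lower}.

\section{Conclusion}\label{sec:conclusion}

{\bf Summary.} With Lipschitz data, every equilibrium of a finite space MFTG can be transferred to large finite coalitions, for every discount factor. When rewards are observed or identifiable, the worst-case error of the best transfer has order $\omega_{1+L_p}(\eta_N)$. For a Lipschitz equilibrium used unchanged, it has order $\omega_{1+L_p+L_\pi}(\delta_N)$.

\medskip\noindent{\bf Related works.} The proof of Theorem~\ref{thm:lip} combines the error recursion of~\cite{SSL} with the treatment of non-identical deviations in~\cite{GAT}. An exponent of the form~\eqref{eq:omega} appears for one coalition in~\cite{MP}, whose approach is extended to non-exchangeable agents in~\cite{MkP}. Approximate equilibria between teams are obtained without a rate in~\cite{SSY}, and with a faster rate for linear-quadratic models in~\cite{ZKLB}. Existence of MFTG equilibria with team-level randomization is studied in~\cite{LaL}, which does not address the finite-population approximation.

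Control with a guide is due to Krasovskii and Subbotin~\cite{KS}. Averboukh applied it to zero-sum Markov games~\cite{Av1}, and built public-signal approximate equilibria of nonzero-sum differential games from an auxiliary stochastic model~\cite{Av2}. Statistical tests for deviations are a standard tool in repeated games~\cite{Rad,CSB}. The identity behind our resampling step is the one used to analyze posterior sampling~\cite{RVR}. Our construction combines these ideas so that the guide follows an arbitrary equilibrium exactly, while absorbing the moves of a deviator.

\medskip\noindent{\bf Limitations and future directions.} Guided policies need memory and knowledge of the model, and they use public randomization when the equilibrium is mixed. As in~\cite[Theorem~2.4]{SSL}, the guarantee is evaluated at time $0$, and we do not claim subgame perfection. We have not studied the optimal dependence on $m$, or models with common noise or interaction through actions.

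\appendix

\section{Proof of the approximate Nash property for Lipschitz policies}\label{app:lip}

We first collect tools that are used in all the upper bounds. Write $|\bar a-\bar a'|=\max_x\|\bar a(\cdot|x)-\bar a'(\cdot|x)\|$ and $K=C_r+L_r$. Changing one factor at a time in the definitions of $F^i$ and $\bar r^i$ gives
\begin{align}
\|F^i(\mu,\bar a)-F^i(\mu',\bar a')\|&\le(1+L_p)\,d(\mu,\mu')+|\bar a-\bar a'|,\label{eq:F}\\
|\bar r^i(\mu,\bar a)-\bar r^i(\mu',\bar a')|&\le K\,d(\mu,\mu')+C_r|\bar a-\bar a'|.\label{eq:r}
\end{align}

The \textbf{empirical action} $e^i_t\in\bar A^i$ is defined by letting $e^i_t(a|x)$ be the fraction of the agents of coalition $i$ at state $x$ who play $a$. We take it uniform at unoccupied states. However the actions are selected,
\begin{equation}\label{eq:emp}
R^i_t=\bar r^i(\mu^N_t,e^i_t),\qquad
\EE\big[\mu^{i,N}_{t+1}\,\big|\,\cF_t,(a^{in}_t)_n\big]=F^i(\mu^N_t,e^i_t),
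\end{equation}
and the next states of coalition $i$ are independent under this conditioning. Suppose instead that its agents independently apply $\bar a$, and condition only on $\cF_t$ and $\bar a$. Then the next states are again independent, and the conditional means of $\mu^{i,N}_{t+1}$ and $R^i_t$ are $F^i(\mu^N_t,\bar a)$ and $\bar r^i(\mu^N_t,\bar a)$.

\begin{lemma}[Sampling error]\label{lem:conc}
For each $i\in[m]$, let $\nu^i$ be the empirical distribution of $N_i$ independent, not necessarily identically distributed, points of $S^i$. Let $\xi^i=\|\nu^i-\EE\nu^i\|$. Then
\[
\EE(\xi^i)^2\le\frac{|S^i|}{N_i},\qquad \EE\max_i\xi^i\le\delta_N,\qquad \PP(\xi^i>\eta_N)\le\frac1{2mN}.
\]
\end{lemma}

\begin{proof}
By Cauchy--Schwarz, $\EE(\xi^i)^2\le|S^i|\sum_x\mathrm{Var}(\nu^i(x))\le|S^i|/N_i$. Changing one point changes $\xi^i$ by at most $2/N_i$. The bounded differences inequality~\cite{BLM}, in its exponential moment form, gives $\EE e^{\lambda(\xi^i-\EE\xi^i)}\le e^{\lambda^2/(2N)}$ for $\lambda>0$. Hence $\PP(\xi^i-\EE\xi^i>v)\le e^{-Nv^2/2}$, which gives the third claim. By Jensen's inequality, $\EE\max_i(\xi^i-\EE\xi^i)\le(\log m)/\lambda+\lambda/(2N)$. Optimizing over $\lambda$ gives the second.
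\end{proof}

The next lemma is the usual reduction to behavioral policies.

\begin{lemma}\label{lem:mimic}
Let $(\check\mu_t,\check a_t)$ be a process with $\check\mu_0=\mu_0$ and $\check\mu^j_{t+1}=F^j(\check\mu_t,\check a^j_t)$ for all $j$. Let $\check h_t=(\check\mu_0,\dots,\check\mu_t)$ be measurable for a $\sigma$-field $\cG_t$. Suppose that, given $\cG_t$, the actions $\check a^1_t,\dots,\check a^m_t$ are independent, and $\check a^j_t\sim\sigma^j_t(\cdot|\check h_t)$ for $j\ne i$. Then
\[
\EE\sum_t\gamma^t\bar r^i(\check\mu_t,\check a^i_t)\le J^i(\sigma)+\cE^i(\sigma).
\]
If the condition on the law also holds for $j=i$, the left side equals $J^i(\sigma)$.
\end{lemma}

\begin{proof}
Let $\sigma'_t$ be a regular conditional law of $\check a^i_t$ given $\check h_t$. By the tower property, the law of $\check a_t$ given $\check h_t$ is $\sigma'_t\otimes\bigotimes_{j\ne i}\sigma^j_t$. By induction on $t$, the pair $(\check h_t,\check a_t)$ has the same law as in the MFTG under $(\sigma';\sigma^{-i})$. The left side is thus $J^i(\sigma';\sigma^{-i})$. In the last case we may take $\sigma'=\sigma^i$.
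\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lip}]
Let $L=1+L_p+L_\pi$ and $K_\pi=K+C_rL_\pi$. Fix $i$. Suppose that all coalitions other than $i$ follow $\pi$, and that $i$ either follows $\pi$ or deviates. Define a process as in Lemma~\ref{lem:mimic} by taking $\check a^j_t=\pi^j(\check\mu_t)$ for the coalitions that follow $\pi$, and $\check a^i_t=e^i_t$ if $i$ deviates. The lemma applies with $\cG_t=\cF_t$.

Let $D_t=d(\mu^N_t,\check\mu_t)$. Lemma~\ref{lem:conc} gives $\EE D_0\le\delta_N$. Now condition on $\cF_t$ and on the period-$t$ actions of the deviator, if there is one. By~\eqref{eq:F} and~\eqref{eq:emp}, the conditional mean of each $\mu^{j,N}_{t+1}$ is within $LD_t$ of $\check\mu^j_{t+1}$. Lemma~\ref{lem:conc} then gives $\EE D_{t+1}\le L\,\EE D_t+\delta_N$. Since $D_t\le2$,
\[
\sum_t\gamma^t\EE D_t\le2\omega_L(\delta_N).
\]

By~\eqref{eq:r}, we have $|\EE R^i_t-\EE\bar r^i(\check\mu_t,\check a^i_t)|\le K_\pi\EE D_t$ in both cases. When nobody deviates, Lemma~\ref{lem:mimic} therefore gives $|J^{i,N}(\pi)-J^i(\pi)|\le2K_\pi\omega_L(\delta_N)$. It also bounds the payoff of any deviation by $J^i(\pi)+\cE^i(\pi)+2K_\pi\omega_L(\delta_N)$. The two bounds together prove the theorem.
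\end{proof}

\section{Analysis of the guided policy}\label{app:main}

\begin{proof}[Proof of Proposition~\ref{prop:H}]
The set $\{(F^i(\mu,\bar a),\bar r^i(\mu,\bar a)):\bar a\in\bar A^i\}$ is an affine image of a polytope, and so is a polytope. Its upper boundary $\rho^i(\mu,\cdot)$ is a minimum of finitely many affine functions. Hence $H(\mu)<\infty$.

The function $\rho^i(\mu,F^i(\mu,\bar a))$ is thus continuous in $\bar a$. By compactness of $\bar A^i$, it is upper semicontinuous in $\mu$. So $H(\mu)$ is a supremum of Borel difference quotients (with $0/0=0$) over countable dense sets of pairs of actions, and it is Borel.

If $r^i$ does not depend on $a$, then $\rho^i(\mu,\cdot)$ is constant. Suppose that $p^i$ does not depend on $\mu$. Then $\rho^i(\mu,\nu)$ is the maximum of $\sum_{x,a}\lambda(x,a)r^i(x,a,\mu)$ over the solutions of
\[
\lambda\ge0,\qquad\sum_a\lambda(\cdot,a)=\mu^i,\qquad\sum_{x,a}\lambda(x,a)p^i(\cdot|x,a)=\nu.
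\]
Hoffman's theorem~\cite{Hof} bounds the distance from a point to a nonempty polyhedron by a constant times the violation of its constraints, with a constant that depends only on the constraint matrix. Here that matrix is independent of $(\mu,\nu)$; call the constant $c_i$. An optimizer for $\nu$ lies within $c_i\|\nu-\nu'\|$ of a feasible point for any $\nu'\in F^i(\mu,\bar A^i)$. Thus $\rho^i(\mu,\cdot)$ is $C_rc_i$-Lipschitz for every $\mu$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $L=1+L_p$, $\eta=\eta_N$ and $\tau_t=\eta(1+L+\dots+L^t)$. Then
\begin{equation}\label{eq:tau}
\tau_{t+1}=L\tau_t+\eta\le(2+L_p)\tau_t,\qquad \tau_t\ge(t+1)/N.
\end{equation}
Fix $i$. We treat together the case in which everybody follows $\psi_N$ and the case in which only $i$ deviates. Coalitions that follow $\psi_N$ are called \emph{conforming}. Note that $\hat h_t$ and the set of coalitions trusted at the start of period $t$ are $\cF_t$-measurable.

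\medskip\noindent{\bf Step 1: the resampled actions.}
Given $\cF_t$, the blocks $((a^{jn}_t)_n,Y^j_t,\tilde a^j_t)$, $j\in[m]$, are independent. Indeed, the players randomize independently, the signal of a coalition does not involve the current actions of the others, and the resampling is independent across coalitions. The test of coalition $j$ and the value $\hat\mu^j_{t+1}$ are functions of $\cF_t$ and block $j$.

Let $j$ be conforming. Given $\cF_t$, the pair $(\bar a^j_t,Y^j_t)$ has law $\sigma^j_t(\mathrm d\bar a|\hat h_t)\,Q^j(y|\mu^N_t,\bar a)$. The action $\tilde a^j_t$ is drawn from the conditional law of the first coordinate given the second. Hence
\begin{equation}\label{eq:swap}
(\tilde a^j_t,Y^j_t)\ \text{ and }\ (\bar a^j_t,Y^j_t)\ \text{ have the same law given }\cF_t.
\end{equation}
By~\eqref{eq:swap} and Lemma~\ref{lem:conc}, $\tilde a^j_t$ is implausible with probability at most $1/(2mN)$. When rewards are observed, \eqref{eq:swap} and Hoeffding's inequality show that the reward requirement fails with probability at most $e^{-N\eta^2/2}\le1/(2mN)$. If $i$ deviates, then by~\eqref{eq:emp} and Lemma~\ref{lem:conc}, $e^i_t$ is implausible with probability at most $1/(2mN)$.

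\medskip\noindent{\bf Step 2: tracking.}
Let $\Omega_t\in\cF_t$ be the event on which:
\begin{itemize}
\item $d(\mu^N_0,\mu_0)\le\eta$;
\item every conforming coalition passes the test in all periods $s<t$;
\item if $i$ deviates, $e^i_s$ is plausible in all periods $s<t$.
\end{itemize}
Step~1 and a union bound give
\begin{equation}\label{eq:bad}
\PP(\Omega_t^c)\le(t+1)q,\qquad q=1/N.
\end{equation}
For any action $\bar a$ that is plausible for coalition $j$ in period $t$, \eqref{eq:F} gives
\begin{equation}\label{eq:plaus}
\|\mu^{j,N}_{t+1}-F^j(\hat\mu_t,\bar a)\|\le\eta+L\,d(\mu^N_t,\hat\mu_t).
\end{equation}
On $\Omega_{t+1}$, every $\hat a^j_t$ is plausible. For a trusted coalition this is part of the test. An untrusted coalition must be the deviator, and its set of plausible actions is nonempty because it contains $e^i_t$. By induction,
\begin{equation}\label{eq:track}
d(\mu^N_t,\hat\mu_t)\le\tau_t\quad\text{on }\Omega_t.
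\end{equation}

\medskip\noindent{\bf Step 3: an exact play of the MFTG.}
Set $\check\mu_0=\mu_0$ and $\check\mu^j_{t+1}=F^j(\check\mu_t,\check a^j_t)$, with the following actions.
\begin{itemize}
\item On $\Omega_t$, let $\check a^j_t=\tilde a^j_t$ for conforming $j$. If $i$ deviates, let $\check a^i_t$ attain the maximum that defines $\rho^i(\hat\mu_t,\hat\mu^i_{t+1})$.
\item On $\Omega_t^c$, draw each $\check a^j_t$ from $\sigma^j_t(\cdot|\check h_t)$, using independent auxiliary random variables.
\end{itemize}
Conforming coalitions are still trusted on $\Omega_{t+1}$, so induction gives $\check h_t=\hat h_t$ on $\Omega_t$. Let $\cG_t$ be generated by $\cF_t$ and the auxiliary variables of earlier periods. By Step~1, the hypotheses of Lemma~\ref{lem:mimic} hold.

Write $\check r_t=\bar r^i(\check\mu_t,\check a^i_t)$. The lemma shows that $\EE\sum_t\gamma^t\check r_t$ equals $J^i(\sigma)$ if nobody deviates, and is at most $J^i(\sigma)+\cE^i(\sigma)$ if $i$ deviates. Suppose that we find numbers $\Delta_t$, independent of $i$ and of the deviation, that bound $|\EE[R^i_t-\check r_t]|$ in the first case and $\EE[R^i_t-\check r_t]$ in the second. Then
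\begin{equation}\label{eq:reduce}
\err(\psi_N,\sigma)\le2\sum_t\gamma^t\Delta_t.
\end{equation}

\medskip\noindent{\bf Step 4: comparison of the rewards.}
We always have $|R^i_t-\check r_t|\le2C_r$.

Suppose that nobody deviates. On $\Omega_t$, the conditional means of $R^i_t$ and $\check r_t$ given $\cG_t$ are the integrals of $\bar r^i(\mu^N_t,\cdot)$ and $\bar r^i(\hat\mu_t,\cdot)$ against the same measure $\sigma^i_t(\cdot|\hat h_t)$. By~\eqref{eq:r} and~\eqref{eq:track},
\begin{equation}\label{eq:honest}
|\EE[R^i_t-\check r_t]|\le\min\{2C_r,K\tau_t\}+2C_r\PP(\Omega^c_t).
\end{equation}

Suppose that $i$ deviates, and work on $\Omega_{t+1}$. There we have
\[
\check r_t=\rho^i(\hat\mu_t,\hat\mu^i_{t+1})\ge\bar r^i(\hat\mu_t,\hat a^i_t),\qquad R^i_t\le\bar r^i(\hat\mu_t,e^i_t)+K\tau_t.
\]
If $i$ is untrusted after the test of period $t$, then $\bar r^i(\hat\mu_t,\hat a^i_t)\ge\bar r^i(\hat\mu_t,e^i_t)$, because $e^i_t$ is plausible. Hence
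\begin{equation}\label{eq:untrusted}
R^i_t-\check r_t\le K\tau_t.
\end{equation}
If $i$ is still trusted, then both $e^i_t$ and $\hat a^i_t=\tilde a^i_t$ are plausible. By~\eqref{eq:plaus}, $\|F^i(\hat\mu_t,e^i_t)-\hat\mu^i_{t+1}\|\le2\tau_{t+1}$. Since $\bar r^i(\hat\mu_t,e^i_t)\le\rho^i(\hat\mu_t,F^i(\hat\mu_t,e^i_t))$, we obtain
\begin{equation}\label{eq:trusted}
R^i_t-\check r_t\le K\tau_t+2H(\hat\mu_t)\tau_{t+1}.
\end{equation}
If $i$ is still trusted and rewards are observed, the reward requirement and~\eqref{eq:r} give
\begin{equation}\label{eq:observed}
R^i_t-\check r_t\le K\tau_t+C_r\eta.
\end{equation}

\medskip\noindent{\bf Step 5: parts (i) and (ii).}
Let $\kappa=2C_r+L_r+2(2+L_p)H$ in part (i), and $\kappa=2C_r+L_r$ in part (ii). By~\eqref{eq:tau}, the relevant bounds among \eqref{eq:untrusted}--\eqref{eq:observed} are at most $\kappa\tau_t$. By~\eqref{eq:tau} and~\eqref{eq:bad}, $\PP(\Omega^c_{t+1})\le2\min\{1,\tau_t\}$. Together with~\eqref{eq:honest}, this allows us to take
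\[
\Delta_t=\min\{2C_r,\kappa\tau_t\}+4C_r\min\{1,\tau_t\}\le(\kappa+4C_r)\min\{1,\tau_t\}.
\]
Now~\eqref{eq:reduce} gives $\err(\psi_N,\sigma)\le2(\kappa+4C_r)\omega_L(\eta)$, as claimed.

\medskip\noindent{\bf Step 6: part (iii).}
The function $H$ enters only through~\eqref{eq:trusted}. We add a requirement that prevents a trusted deviator from steering the guide to states where $H$ is large.

Fix an integer $T$ and numbers $M,\Lambda>1$. For $t\le T$, let $b_t(h_t)$ be the probability that $\max_{s\le T}H(\mu_s)>\Lambda$ when the MFTG is continued from the history $h_t$ under $\sigma$. This is a Borel function defined on all histories. For $t<T$, let $b^j_t(h_t,\bar a)$ be the same probability when player $j$ plays $\bar a$ in period $t$. Then $\int b^j_t(h_t,\bar a)\,\sigma^j_t(\mathrm d\bar a|h_t)=b_t(h_t)$. In periods $t<T$, add to the test of each coalition $j$ the requirement
\begin{equation}\label{eq:extra}
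b^j_t(\hat h_t,\tilde a^j_t)\le M\,b_t(\hat h_t).
\end{equation}
By~\eqref{eq:swap} and Markov's inequality, a conforming coalition violates it with probability at most $1/M$. (If $b_t(\hat h_t)=0$, it holds almost surely.) Steps 1--4 thus remain valid with $q=1/N+m/M$.

Suppose that $i$ deviates. Let $\Gamma_t$ be the part of $\Omega_t$ on which $i$ is trusted at the start of period $t$. Let $t<T$. On $\Gamma_{t+1}$, the event $\Gamma_t$ occurs, \eqref{eq:extra} holds for $j=i$, and $\hat\mu^j_{t+1}=F^j(\hat\mu_t,\tilde a^j_t)$ for all $j$. Given $\cF_t$ and $\tilde a^i_t$, the other resampled actions are independent, with laws $\sigma^j_t(\cdot|\hat h_t)$. Integrating over them gives
\[
\EE\big[\one_{\Gamma_{t+1}}b_{t+1}(\hat h_{t+1})\big]
\le\EE\big[\one_{\Gamma_t}\one\{\text{\eqref{eq:extra} holds for }i\}\,b^i_t(\hat h_t,\tilde a^i_t)\big]
\le M\,\EE\big[\one_{\Gamma_t}b_t(\hat h_t)\big].
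\]
Since $b_t(\hat h_t)=1$ when $H(\hat\mu_t)>\Lambda$, it follows that
\[
\PP\big(\Gamma_t\cap\{H(\hat\mu_t)>\Lambda\}\big)\le M^Tb_0(\mu_0)\qquad\text{for }t\le T.
\]
In~\eqref{eq:reduce} we may therefore take $\Delta_t=2C_r$ for $t>T$, and
\[
\Delta_t=K\tau_t+2\Lambda\tau_{t+1}+2C_r\big((T+2)q+M^Tb_0(\mu_0)\big)\qquad\text{for }t\le T.
\]
As $N\to\infty$, each $\tau_t$ tends to $0$. Hence
\[
\limsup_{N\to\infty}\err(\psi_N,\sigma)\le\frac{4C_r}{1-\gamma}\Big(\gamma^{T+1}+\frac{(T+2)m}{M}+M^Tb_0(\mu_0)\Big).
\]
Because $H(\cdot)$ is finite, $b_0(\mu_0)\to0$ as $\Lambda\to\infty$ with $T$ fixed. Choosing first $T$, then $M$, then $\Lambda$ makes the right side arbitrarily small. A diagonal choice of $(T,M,\Lambda)$ as functions of $N$ completes the proof.
\end{proof}

\section{Proofs of the lower bounds}\label{app:lower}

\subsection{Example 1}

The functions $\phi$ and $z$ take values in $[0,1]$ and are $\frac12$-Lipschitz for $d$. So Assm.~\ref{assm} holds with the given $L_p$ and with $C_r=L_r=1$. The function $\rho^1(\mu,\cdot)$ is constant, and
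\[
\rho^2(\mu,\nu)=\nu(2)-\mu^2(1)-\mu^2(2)-\mu^2(2)z(\mu).
\]
Hence $H\le1$.

In either game, let $y_1$ be the mass of coalition~2 at state $1$ at time $1$, and let $y_2\le y_1$ be its mass at state $2$ at time $2$. Let $\Phi$ be the value of $\phi$ at time $1$, and let $Z=\sum_{t\ge2}\gamma^tz_t$, where $z_t$ is the value of $z$ at time $t$. The payoffs of coalitions~1 and~2 are
\begin{equation}\label{eq:payoffs}
\EE[\gamma y_1+y_2Z]\qquad\text{and}\qquad-\EE[\gamma(y_1-y_2)+y_2Z].
\end{equation}
In the MFTG, $\Phi=0$ implies $Z=0$. Against $\pi^2_*$, $\Phi>0$ implies $y_2=0$. So coalition~1 receives $\gamma$ whatever it does. Under $\pi_*$, coalition~2 receives $0$, which is its largest possible payoff. Thus $\pi_*$ is an equilibrium.

The next two lemmas concern the finite game. We state the first for a general infection probability $g$. It applies to $g(s)=\min\{1,L_ps\}$ with $\ell=L_p$.

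\begin{lemma}[Amplification]\label{lem:amp}
Let $\ell>0$, and let $g:[0,1]\to[0,1]$ be nondecreasing, with $\ell s-\ell^2s^2\le g(s)\le\ell s$. There is $c_1>0$, depending only on $\gamma$ and $\ell$, such that
\[
\EE[Z\,|\,\Phi]\ge c_1\,\omega_{1+\ell}(\Phi)\qquad\text{whenever }\Phi\ge1/(c_1N).
\]
The same holds with $\ell=0$ in the static version.
\end{lemma}

\begin{proof}
In the static version, $Z=\gamma^2\Phi/(1-\gamma)$ and $\omega_1(\Phi)\le\Phi/(1-\gamma)^2$.

Now let $\ell>0$ and $L=1+\ell$. Considering $s\le1/(2\ell)$ and $s>1/(2\ell)$ separately shows that $g(s)\ge c_0s$, with $c_0=\min\{\ell/2,1/4\}$. Condition on a value $\Phi\ge1/(c_0N)$, and put $s=g(\Phi)\ge1/N$ and $\zeta_t=z_{t+2}$. Then $N\zeta_0$ is binomial with parameters $(N,s)$, so $\EE\zeta_0=s$ and $\EE\zeta_0^2\le2s^2$.

Given $\zeta_t$, the mean of $\zeta_{t+1}$ is $\zeta_t+(1-\zeta_t)g(\zeta_t)$. Therefore
\[
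L\zeta_t-\ell L\zeta_t^2\le\EE[\zeta_{t+1}|\zeta_t]\le L\zeta_t,\qquad\mathrm{Var}(\zeta_{t+1}|\zeta_t)\le\ell\zeta_t/N.
\]
It follows that $\EE\zeta_t\le sL^t$ and $\EE\zeta_{t+1}^2\le L^2\EE\zeta_t^2+\ell s^2L^t$. Since $\ell\sum_{t\ge0}L^{-t-2}\le1$, we get $\EE\zeta_t^2\le3s^2L^{2t}$. The lower bound on the conditional mean now yields
\[
L^{-t-1}\EE\zeta_{t+1}\ge L^{-t}\EE\zeta_t-3\ell s^2L^t,\qquad\text{and so}\qquad\EE\zeta_t\ge sL^t(1-3sL^t).
\]
Thus $\EE\zeta_t\ge sL^t/2$ as long as $sL^t\le1/6$. The process $\zeta_t$ is nondecreasing. Comparing with the last such time, or with time $0$ if $s>1/6$, we find for all $t$ that
\[
\EE\zeta_t\ge\frac{\min\{1,sL^t\}}{12L}.
\]
Finally, $sL^t\ge(c_0\ell/L)\,\Phi\,(1+L+\dots+L^t)$. Summing with the weights $\gamma^{t+2}$ proves the lemma.
\end{proof}

\begin{lemma}[Imbalance]\label{lem:phi}
Let $2\le k\le N$ and $\beta\in[0,1]$. Suppose that the agents of coalition~1 choose their sites independently, each with law $u'$ or $(1-\beta)u+\beta u'$. Then
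\[
\EE\Phi\ge\max\Big\{\frac\beta2,\ \frac1{22}\sqrt{\frac kN}\Big\},\qquad\mathrm{Var}(\Phi)\le\frac1N.
\]
\end{lemma}

\begin{proof}
Moving one agent changes $\Phi$ by at most $1/N$, so the Efron--Stein inequality~\cite{BLM} gives the variance bound. Next, $\Phi\ge\mu^{1,N}_1([k])-1/2$, and the right side has mean at least $\beta/2$.

The number $X$ of agents at a given site of $[k]$ is a sum of independent Bernoulli variables with parameters in $[1/(2k),1/k]$. Its variance satisfies $v\ge N/(4k)\ge1/4$. Its fourth central moment is at most $3v^2+v\le7v^2$. H\"older's inequality gives $\EE|X-\EE X|\ge v^{3/2}/(7v^2)^{1/2}=\sqrt{v/7}$. Moreover, $\EE|X-b|\ge\frac12\EE|X-\EE X|$ for every real $b$. Taking $b=N/(2k)$ and summing over the $k$ sites,
\[
\EE\Phi\ge\frac k{2N}\cdot\frac12\sqrt{\frac N{28k}}\ge\frac1{22}\sqrt{\frac kN}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
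{\bf Part (i).} Write $\omega=\omega_{1+L_p}$ and $\varepsilon=\max_i\cE^{i,N}(\psi)$. Here $\eta_N\asymp\sqrt{(k+\log N)/N}$, with absolute constants. Below, ``large $N$'' refers to a threshold that does not depend on $k$ or $\psi$. Since $\omega\le1/(1-\gamma)$, we may assume that
\[
\varepsilon\le\min\{\gamma/64,\ \omega(\eta_N)\}.
\]
Coalition~2 can obtain $0$ by leaving at time $0$. By~\eqref{eq:payoffs},
\begin{equation}\label{eq:outside}
\gamma\,\EE[y_1-y_2]+\EE[y_2Z]\le\varepsilon.
\end{equation}
As $J^{1,N}(\psi)\ge3\gamma/4$, it follows that $\EE y_1\ge1/2$.

By~\eqref{eq:omega}, there is $\alpha\in(0,1)$, depending only on $\gamma$ and $L_p$, such that $\omega(\eta_N)\le N^{-2\alpha}$ whenever $k<\log N$ and $N$ is large. Set
\[
\beta=\sqrt{\alpha\log N/N}\quad\text{if }k<\log N,\qquad\beta=0\quad\text{otherwise.}
\]
Consider the following deviation of player~1. At time $0$ she generates actions as under $\psi$. She then replaces each of them by action $1$, independently with probability $\beta$. Her later actions have no effect. Denote the resulting law by $\PP'$.

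\emph{The deviation is rarely punished.} Condition on the public and private randomization that $\psi$ uses at time $0$. This fixes $y_1$ and the prescribed actions, so $\EE'y_1=\EE y_1$. The sites are conditionally independent under both laws. An agent prescribed action $1$ has site law $u'$ under both. An agent prescribed action $0$ has site law $u$ under $\PP$, and its law under $\PP'$ has density $1+\beta$ on $[k]$ and $1-\beta$ on the other sites. So the likelihood ratio of the vector of sites has second moment at most $(1+\beta^2)^N\le e^{N\beta^2}$.

Both rewards at time $0$ vanish. By admissibility, $y_2$ is therefore generated from the conditioning variables and the sites by the same rule under both laws. Cauchy--Schwarz, \eqref{eq:outside} and $0\le y_1-y_2\le1$ give
\[
\EE'[y_1-y_2]\le\big(e^{N\beta^2}\varepsilon/\gamma\big)^{1/2}\le1/8.
\]
The last inequality uses $\varepsilon\le\gamma/64$ if $\beta=0$. Otherwise it uses $e^{N\beta^2}\varepsilon\le N^{-\alpha}$, with $N$ large.

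\emph{The deviation is profitable.} Apply Lemma~\ref{lem:phi} under $\PP'$, with the same conditioning. For both values of $\beta$, the conditional mean of $\Phi$ is at least $2c_2\eta_N$, where $c_2\in(0,1)$ depends only on $\alpha$. Since $N\eta_N^2\ge2\log N$, Chebyshev's inequality gives, for large $N$,
\[
\PP'(\Phi<c_2\eta_N)\le\frac1{c_2^2N\eta_N^2}\le\frac18.
\]
Also $c_2\eta_N\ge1/(c_1N)$ for large $N$. Given $\Phi$, the variable $Z$ is independent of $y_2$, because no action after time $0$ affects the states of coalition~1. Lemma~\ref{lem:amp} then yields
\[
\EE'[y_2Z]\ge c_1\omega(c_2\eta_N)\,\EE'\big[y_2\one\{\Phi\ge c_2\eta_N\}\big]\ge c_1c_2\,\omega(\eta_N)\Big(\frac12-\frac18-\frac18\Big).
\]
By~\eqref{eq:payoffs} and~\eqref{eq:outside}, the deviation gains at least $\EE'[y_2Z]-\varepsilon$. This gain is at most $\varepsilon$, so $\varepsilon\ge c_1c_2\,\omega(\eta_N)/8$.

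\medskip\noindent{\bf Part (ii).} Let $\ell=L_p+L_\pi$, and replace $r^1$ by $0$. Let $\pi^2$ always stay, and let $\pi^1$ play $0$ at $o$ and at $\mathsf I$. If $\ell=0$, use the static version, with $\pi^1$ playing $0$ everywhere.

If $\ell>0$, use the version with the epidemic, modified so that action $1$ at a site or at $\mathsf S$ leads surely to $\mathsf I$. Let $\pi^1$ play action $1$ with probability $\min\{1,L_\pi\phi(\mu)\}$ at a site, and with probability $\min\{1,L_\pi z(\mu)\}$ at $\mathsf S$. Under $\pi^1$, the infection probability becomes
\[
g(s)=1-\big(1-\min\{1,L_ps\}\big)\big(1-\min\{1,L_\pi s\}\big).
\]
This function is nondecreasing and at most $\ell s$. It equals $\ell s-L_pL_\pi s^2$ when $\ell s\le1$. So it satisfies the hypothesis of Lemma~\ref{lem:amp}.

In both cases $\pi$ is $L_\pi$-Lipschitz. It is an MFTG equilibrium, because both coalitions receive their largest possible payoff, $0$. In the finite game, coalition~2 gains $\EE Z$ by leaving at time $0$.

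Lemma~\ref{lem:phi} gives $\EE\Phi\ge\sqrt{k/N}/22$, and Lemma~\ref{lem:conc}, applied on $[2k]$, gives $\EE\Phi^2\le k/(2N)$. By the Paley--Zygmund inequality,
\[
\PP\Big(\Phi\ge\frac1{44}\sqrt{\frac kN}\Big)\ge\frac{(\EE\Phi)^2}{4\,\EE\Phi^2}\ge\frac1{968}.
\]
Since $\delta_N\asymp\sqrt{k/N}$, Lemma~\ref{lem:amp} gives $\EE Z\ge c\,\omega_{1+\ell}(\delta_N)$ for large $N$.
\end{proof}

\subsection{Example 2}

\begin{proof}[Proof of Theorem~\ref{thm:slow}]
Under $\pi_*$ all payoffs are $0$, which is optimal for coalitions~2 and~3. Suppose that, in the MFTG, coalition~1 first puts positive mass on action $1$ in period $t$. As $f(4^{-t})>0$, we have $\mu^1_s(1)>0$ for all $s>t$, and so $\mu^2_s(1)=1$ for all $s\ge t+2$. The payoff of coalition~1 is then at most $(\gamma^t-\gamma^{-2}\gamma^{t+2})/(1-\gamma)=0$. Hence $\pi_*$ is an equilibrium.

Choose nonnegative integers $T_N\to\infty$ with $\gamma^{T_N}\ge6\epsilon_N$ for large $N$. For $T\ge0$, let $M_T=\max(\{1\}\cup\{N:T_N\le T\})$, which is finite and nondecreasing in $T$. Let $f$ be continuous, with $f(0)=0$ and slope $1/M_T$ on $(2^{-T-1},2^{-T})$. Then $f$ is strictly increasing and $1$-Lipschitz, and $f(2^{-T})\le2^{-T}/M_T$. For $T=T_N$, this gives
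\[
Nf(2^{-T})\le2^{-T}.
\]

Let $\varepsilon=\err(\psi,\pi_*)$ and $T=T_N$. Let $\psi'$ be the profile in which coalition~1 follows $\psi$ before period $T$ and has all its agents play $1$ from then on, while the others follow $\psi$. Couple the two plays by using the same randomization for the players and the same uniform variables for the transitions. Since rewards are not observed, coalitions~2 and~3 act identically in both plays as long as the state histories agree.

The process $\mu^{3,N}_t(0)$ is nonincreasing, with mean $4^{-t}$. By Markov's inequality, it is at most $2^{-T}$ for all $t\ge T$, except on an event of probability at most $2^{-T}$. Outside that event, the histories separate in any given period with probability at most $Nf(2^{-T})\le2^{-T}$. They therefore differ by time $T+s$ with probability at most $(s+1)2^{-T}$. Consequently,
\[
J^{2,N}(\psi')\ge J^{2,N}(\psi)-\gamma^{-2}\sum_{s\ge1}\gamma^{T+s}(s+1)2^{-T}\ge-\varepsilon-\frac{\gamma^{T-2}\,2^{-T}}{(1-\gamma)^2}.
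\]

Since $r^1-r^2=a$, we have $J^{1,N}(\psi')\ge\gamma^T+J^{2,N}(\psi')$. On the other hand, $J^{1,N}(\psi')\le J^{1,N}(\psi)+\varepsilon\le2\varepsilon$. Thus, for large $N$,
\[
3\varepsilon\ge\gamma^T\Big(1-\frac{2^{-T}}{\gamma^2(1-\gamma)^2}\Big)\ge\frac{\gamma^T}2\ge3\epsilon_N.\qedhere
\]
\end{proof}

\end{document}
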